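# Score Distillation One Direction at a Time: A Short Proof of Subspace Recovery from Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator distilled from a diffusion model trained on noisy data can be closer to the clean distribution than the noisy data are. The main theorem of Zhang et al. [1] establishes this in a low-rank Gaussian model: it finds every global minimizer of the distillation loss and computes the gain in Wasserstein distance. We give a short proof of the full theorem. The loss splits into one term for each eigenvector of the generator's covariance. Each term has an immediate lower bound, and the claimed minimizers are exactly the parameters that attain all of these bounds at once. The proof needs only the spectral theorem and Pythagoras' theorem. It uses no matrix inversion identity, trace inequality, differentiation or Gaussian Wasserstein formula. The same splitting recovers the results of [1] on linear measurements and multiple noise levels, and extends the former from rank one to every rank.

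## 1 Introduction

Score distillation trains a one-step generator to reproduce the scores of a diffusion teacher [3]. Chen et al. [2] and Zhang et al. [1] observed that when the teacher has seen only corrupted data, the generator often produces the cleaner samples. They explain the effect with a linear model that can be solved exactly.

**Problem Statement.** The clean data are standard Gaussian on an $r$-dimensional subspace of $\mathbb R^d$. The teacher knows the score of these data after noise of variance $\sigma^2$ has been added, and the generator is a linear map of rank $r$. The claim is that every optimal generator recovers the subspace and lowers the squared Wasserstein-2 distance to the clean distribution by exactly $(d-r)\sigma^2$. This is Theorem 1 of [1], which appeared earlier as Theorem 1 of [2].

**Background and limitations.** The only proof we know is the one in [1, 2], which rests on five lemmas. It inverts the covariances with the Woodbury identity and expands the loss into traces. It then finds the subspace with von Neumann's trace inequality and an analysis of its equality case. The variances come from differentiating a strictly convex function, and the last step uses the formula for the Wasserstein distance between Gaussians. Much of this work arises because the trace expansion turns a sum of squares into terms of both signs.

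**One direction at a time.** We keep the sum of squares. A generator of rank $r$ has zero variance in $d-r$ orthogonal directions. Each of these incurs a cost, which is least where the teacher's variance is least. The other $r$ directions cost nothing if they agree with the teacher. These requirements are compatible, so no trade-off remains to be optimized.

**Contributions.** **A short proof:** Section 3 proves the theorem under its original hypotheses, from a single identity whose proof is included. **Extensions:** Section 4 uses that identity to obtain a sharp bound for near-minimizers, a version of [1, Theorem 2] for every rank, and [1, Theorem 4].

## 2 Background

This section credits earlier ideas. None of the cited results is assumed in our proofs.

### 2.1 Low-Rank Models of Gaussian Data

Principal components give the best low-rank model of Gaussian data under several criteria, including likelihood [4], the Wasserstein-2 distance [5] and the Wasserstein-1 distance [6]. Wang [7] reduces rank-constrained nearness problems to problems about eigenvalues whenever the divergence satisfies a rearrangement inequality. For the distillation loss, von Neumann's inequality plays that role in [1, 2]. Our argument needs no inequality of this kind.

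### 2.2 Orthogonal Decompositions of Divergences

The Fisher divergence between centered Gaussians is a squared Frobenius norm [8, Lemma 11], and the computation in [1] also starts from this fact. Expanding a matrix discrepancy in the squared overlaps of two eigenbases is classical. Hoffman and Wielandt [9] use it for the Frobenius norm, and it is standard for Bregman matrix divergences [10, 11]. Lemma 1 below is the analogue for the Fisher divergence.

Bounding the error on the kernel of a low-rank approximant is familiar from proofs of the Eckart–Young theorem [12]. The Pythagorean splitting of quadratic transport cost is also known; see [13, Lemma 4.6] for discrete measures when one of them lies on a line. What we add is the observation that, for the distillation loss, the termwise bounds already determine all minimizers.

## 3 Direction-Wise Analysis in the Linear Setting

We work under the three assumptions of [1]. Throughout, $1\le r<d$.

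**Assumption 1 (Low-Rank Data).** The clean distribution is $p_X=\mathcal N(0,P)$, where $P=EE^T$ and $E\in\mathbb R^{d\times r}$ satisfies $E^TE=I_r$.

**Assumption 2 (Exact Teacher).** The noisy distribution is $p_{Y,\sigma}=\mathcal N(0,S)$, where $S=P+\sigma^2I_d$. At diffusion level $\sigma_t$, the teacher returns the exact score $-(S+\sigma_t^2I_d)^{-1}x$.

**Assumption 3 (Low-Rank Generator).** The generator is $G_\theta(z)=UV^Tz$, where $\theta=(U,V)$, $U,V\in\mathbb R^{d\times r}$ and $z\sim\mathcal N(0,I_d)$. Its law is $p_{G_\theta}=\mathcal N(0,C)$, where $C=UV^TVU^T$.

Fix a noise schedule with $0<\sigma_{\min}\le\sigma_t\le\sigma_{\max}<\infty$, and let $\mathbb E_t$ average over $t\sim\mathrm{Unif}(0,1)$. These bounds make all the expectations below finite. The distillation loss is the averaged Fisher divergence

$$
\mathcal L(\theta)=F(C,S):=\mathbb E_t\,\mathbb E_{x\sim\mathcal N(0,\,C+\sigma_t^2I)}\left\|(C+\sigma_t^2I)^{-1}x-(S+\sigma_t^2I)^{-1}x\right\|^2. \tag{1}
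$$

As usual, $W_2^2(p,p')$ is the infimum of $\mathbb E\|X-X'\|^2$ over all couplings of $X\sim p$ and $X'\sim p'$.

**Theorem 1 ([1, 2]).** *Let $\sigma>0$, let Assumptions 1–3 hold, and put $\Theta=\{(U,V):U^TU=I_r,\ V^TV\succ0\}$. A parameter $\theta^*=(U,V)$ minimizes $\mathcal L$ over $\Theta$ if and only if*

$$
U=EQ\ \text{ for some orthogonal }Q,\qquad V^TV=(1+\sigma^2)I_r. \tag{2}
$$

*Every such parameter gives $p_{G_{\theta^*}}=\mathcal N(0,(1+\sigma^2)EE^T)$, and*

$$
W_2^2(p_{G_{\theta^*}},p_X)=W_2^2(p_{Y,\sigma},p_X)-(d-r)\sigma^2<W_2^2(p_{Y,\sigma},p_X). \tag{3}
$$

**Discussion.** The proof compares (1) with its one-dimensional case. If the generator has variance $\lambda\ge0$ and the teacher has variance $\mu\ge0$, the loss is

$$
D(\lambda,\mu):=\mathbb E_t\left[(\lambda+\sigma_t^2)\left(\frac1{\lambda+\sigma_t^2}-\frac1{\mu+\sigma_t^2}\right)^2\right].
$$

We need two properties, both visible from the formula.

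- **(D1)** $D(\lambda,\mu)\ge0$, with equality if and only if $\lambda=\mu$.
- **(D2)** $D(0,\mu)$ is strictly increasing in $\mu$, because $\sigma_t^{-2}-(\mu+\sigma_t^2)^{-1}$ is nonnegative and strictly increasing in $\mu$.

**Lemma 1.** *Let $C$ and $S$ be any positive semidefinite matrices of the same size, with orthonormal eigenbases $Cw_i=\lambda_iw_i$ and $Sv_j=\mu_jv_j$. Then*

$$
F(C,S)=\sum_i\ell_i,\qquad \ell_i:=\sum_j\langle w_i,v_j\rangle^2\,D(\lambda_i,\mu_j).
$$

*Proof.* Fix $t$ and set $M=(C+\sigma_t^2I)^{-1}-(S+\sigma_t^2I)^{-1}$. In (1), the coordinates $\langle x,w_i\rangle$ are centered and uncorrelated, with variances $\lambda_i+\sigma_t^2$. Hence

$$
\mathbb E\|Mx\|^2=\sum_i(\lambda_i+\sigma_t^2)\|Mw_i\|^2=\sum_{i,j}(\lambda_i+\sigma_t^2)\langle Mw_i,v_j\rangle^2.
$$

Since $S$ is symmetric, $\langle Mw_i,v_j\rangle=\big(\frac1{\lambda_i+\sigma_t^2}-\frac1{\mu_j+\sigma_t^2}\big)\langle w_i,v_j\rangle$. Substitute this and average over $t$. ∎

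### 3.1 Proof of Theorem 1

**Splitting the objective:** Let $\theta\in\Theta$. Choose the eigenbasis of $C$ so that $w_1,\dots,w_r$ span $\mathrm{Im}(U)$. Then $\lambda_1,\dots,\lambda_r$ are the eigenvalues of $V^TV$, and $\lambda_i=0$ for $i>r$. The matrix $S$ has eigenvalue $1+\sigma^2$ on $\mathrm{Im}(E)$ and $\sigma^2$ on its orthogonal complement. With $q_i:=\|Pw_i\|^2\in[0,1]$, Lemma 1 reads

$$
\mathcal L(\theta)=\sum_{i=1}^d\ell_i,\qquad \ell_i=q_i\,D(\lambda_i,1+\sigma^2)+(1-q_i)\,D(\lambda_i,\sigma^2). \tag{4}
$$

**Identifying the minimizers:** By (D1) and (D2),

$$
\ell_i\ge0\quad(i\le r),\qquad\qquad \ell_i\ge D(0,\sigma^2)\quad(i>r). \tag{5}
$$

By (D2), the bounds for $i>r$ are all equalities exactly when $q_{r+1}=\dots=q_d=0$. This says that $\mathrm{Im}(U)^\perp\subseteq\mathrm{Im}(E)^\perp$. Since $U$ and $E$ both have $r$ orthonormal columns, it is equivalent to $U=EQ$ with $Q$ orthogonal.

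In that case $q_i=1$ for $i\le r$. By (D1), the remaining bounds are then equalities exactly when $\lambda_1=\dots=\lambda_r=1+\sigma^2$, that is, when $V^TV=(1+\sigma^2)I_r$.

Thus $\mathcal L(\theta)\ge(d-r)D(0,\sigma^2)$, with equality if and only if (2) holds. The point $(E,\sqrt{1+\sigma^2}\,E)\in\Theta$ satisfies (2), so (2) describes the global minimizers. Each of them has $C=(1+\sigma^2)P$.

**Wasserstein identity:** Let $(X,Y)$ be any coupling of $p_X$ and $p_{Y,\sigma}$. Since $X\in\mathrm{Im}(E)$ almost surely, Pythagoras' theorem gives

$$
\mathbb E\|Y-X\|^2=\mathbb E\|PY-X\|^2+\mathbb E\|(I-P)Y\|^2=\mathbb E\|PY-X\|^2+(d-r)\sigma^2.
$$

Here $PY\sim\mathcal N(0,(1+\sigma^2)P)$, so $(X,PY)$ couples $p_X$ and $p_{G_{\theta^*}}$. Every coupling $(X,Z)$ of these two laws arises in this way: take $Y=Z+\sigma(I-P)\varepsilon$ with an independent $\varepsilon\sim\mathcal N(0,I_d)$. Taking infima on both sides proves (3). ∎

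## 4 Extensions of the Argument in Section 3

The proof of Theorem 1 is complete. This section draws three further consequences from Lemma 1.

### 4.1 Near-minimizers

Keeping the slack in (5) makes subspace recovery quantitative.

**Corollary 1.** *In the setting of Theorem 1, let $\gamma=D(0,1+\sigma^2)-D(0,\sigma^2)>0$. Every $\theta\in\Theta$ satisfies*

$$
\mathcal L(\theta)-\min_\Theta\mathcal L\ \ge\ \frac\gamma2\,\|UU^T-EE^T\|_F^2,
$$

*and the constant $\gamma/2$ cannot be increased.*

*Proof.* By (4), the left side equals $\sum_{i\le r}\ell_i+\gamma\sum_{i>r}q_i$. The first sum is nonnegative, and

$$
\sum_{i>r}q_i=\mathrm{tr}\big((I-UU^T)P\big)=\tfrac12\|UU^T-P\|_F^2.
$$

For sharpness, take $w_1,\dots,w_{r-1}\in\mathrm{Im}(E)$ with eigenvalue $1+\sigma^2$, and $w_r\perp\mathrm{Im}(E)$ with eigenvalue $\sigma^2$. Then $\ell_i=0$ for $i\le r$, and both sides equal $\gamma$. ∎

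### 4.2 Linear measurements at every rank

Suppose the observations are $y=Ax+\sigma\varepsilon$ with $A\in\mathbb R^{m\times d}$. As in [1], the generator's output passes through $A$ before the scores are compared. The loss is

$$
\mathcal L_A(\theta):=F(C_A,S_A),\qquad C_A=ACA^T,\qquad S_A=APA^T+\sigma^2I_m.
$$

**Theorem 2.** *Let $\sigma>0$, suppose $AE$ has rank $r$, and put $K=E^TA^TAE$. A pair $(U,V)$ minimizes $\mathcal L_A$ over all $U,V\in\mathbb R^{d\times r}$ if and only if*

$$
ACA^T=AE\,(I_r+\sigma^2K^{-1})\,E^TA^T. \tag{6}
$$

**Discussion.** The case $r=1$ gives [1, Theorem 2]. There $E=e$ is a unit vector with $Ae\ne0$, and $\theta=(u,u/\|u\|)$, so $C=uu^T$. Put $c=\sqrt{1+\sigma^2/\|Ae\|^2}$. Then (6) says $Au=\pm cAe$, so the minimizing vectors $u$ form the set $\{\pm ce\}+\ker A$.

If $e\in\mathrm{Im}(A^T)=(\ker A)^\perp$, the minimizers of least norm are $\pm ce$. For them, $W_2^2(p_X,p_{G_\theta})=(c-1)^2$. Indeed, the triangle inequality in $L^2$ gives this lower bound, and the coupling $(X,cX)$ attains it.

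*Proof of Theorem 2.* Let $H=\mathrm{Im}(AE)$, whose orthogonal projector is $\Pi=AEK^{-1}E^TA^T$. Then (6) reads $C_A=S_A\Pi$. The eigenvalues of $S_A$ equal $\sigma^2$ on $H^\perp$ and exceed $\sigma^2$ on $H$.

Since $\mathrm{rank}(C_A)\le r$, we can order an eigenbasis of $C_A$ so that $\lambda_i=0$ for $i>r$. In Lemma 1, the weights $\langle w_i,v_j\rangle^2$ sum to one over $j$. Therefore:

- For $i>r$, (D2) gives $\ell_i\ge D(0,\sigma^2)$, with equality exactly when $w_i\in H^\perp$.
- For $i\le r$, (D1) gives $\ell_i\ge0$, with equality exactly when $S_Aw_i=\lambda_iw_i$.

As $\dim H=r$, all of these are equalities exactly when $C_A$ vanishes on $H^\perp$ and agrees with $S_A$ on $H$. This is the condition $C_A=S_A\Pi$. It is met by $U=E$ and $V=E(I_r+\sigma^2K^{-1})^{1/2}$. ∎

### 4.3 Random noise levels

Return to $A=I$. Let $\sigma$ have any distribution on $(0,\infty)$, independently of $t$, and put $\tilde{\mathcal L}=\mathbb E_\sigma\mathcal L$.

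**Theorem 3 ([1, Theorem 4]).** *The minimizers of $\tilde{\mathcal L}$ over $\Theta$ are the pairs with $U=EQ$ for an orthogonal $Q$ and $V^TV=\lambda^*I_r$. Here $\lambda^*$ is the unique positive solution of*

$$
\mathbb E_t\big[(\lambda^*+\sigma_t^2)^{-2}\big]=\alpha:=\mathbb E_{\sigma,t}\big[(1+\sigma^2+\sigma_t^2)^{-2}\big].
$$

**Discussion.** One variance cannot match several teachers at once. The proof therefore ends with a scalar minimization, which is the same as the one in [1].

*Proof of Theorem 3.* Expanding the square in $D$ gives

$$
D(\lambda,\mu)=D(0,\mu)+\mathbb E_t\big[(\lambda+\sigma_t^2)^{-1}-\sigma_t^{-2}\big]+\lambda\,\mathbb E_t\big[(\mu+\sigma_t^2)^{-2}\big].
$$

Insert this into (4) and average over $\sigma$. The terms $D(0,\cdot)$ add up to a constant, because $\sum_{i=1}^dq_i=\mathrm{tr}\,P=r$. With $\beta:=\mathbb E_{\sigma,t}[(\sigma^2+\sigma_t^2)^{-2}]>\alpha$ and $h(\lambda):=\alpha\lambda+\mathbb E_t[(\lambda+\sigma_t^2)^{-1}]$, we obtain

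$$
\tilde{\mathcal L}(\theta)=\text{const}+\sum_{i\le r}\Big[h(\lambda_i)+(\beta-\alpha)\lambda_i(1-q_i)\Big].
$$

The derivative $h'(\lambda)=\alpha-\mathbb E_t[(\lambda+\sigma_t^2)^{-2}]$ is continuous and strictly increasing. It is negative at $0$ and tends to $\alpha>0$. Its unique zero $\lambda^*$ is therefore the unique minimizer of $h$.

Each summand is at least $h(\lambda^*)$, with equality exactly when $\lambda_i=\lambda^*$ and $q_i=1$. These conditions hold for all $i\le r$ exactly at the stated pairs. ∎

## 5 Conclusion

In the linear model, distillation removes noise because the generator must have zero variance in $d-r$ directions, and the cheapest such directions are those that contain only noise. Writing the loss in the generator's eigenbasis turns this observation into a proof of the main theorem of [1]. Like that theorem, our results concern exact scores and global minimizers. The strict-saddle result and the bounds for approximate scores in [1, Theorems 3 and 5] are separate statements that we do not treat.
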